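\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{corollary}{\bfseries Corollary}
\newtheorem{definition}{\bfseries Definition}
\newtheorem{remark}{\bfseries Remark}
\newtheorem{example}{\bfseries Example}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\title{On a Short Proof of the Robust Strong Functional Representation Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the robust \textit{Strong Functional Representation Lemma} of Serra, Stavrou, and Kountouris. It writes the output $Y$ of a fixed channel as a function of the input $X$ and an independent variable $Z$, when the law of $X$ is only known to lie in a finite set or in a Kullback--Leibler sphere. Under their assumptions, i.e., Polish alphabets and finite mutual information for each source in the class, we prove both cases by one short argument. It gives $H(Y|Z)\le I+\log(I+1)+1$, where $I$ is the mutual information under the true source. The representation is the usual Poisson one, and the simplification is in its analysis. Comparing the selected arrival with the first arrival makes $I$ appear through an identity, after which the bound takes one integral and one use of Jensen's inequality. Finally, we deduce achievable rates for robust lossy coding over the same classes, and show by example that the asymptotic converse accompanying the original lemma fails as stated.
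\end{abstract}

\section{Introduction}

A compression scheme must often be fixed before the statistics of its input are known. Distributionally robust source coding models this by asking one code to perform well on a whole class $\cS$ of sources, a problem studied under a distortion constraint by Sakrison \cite{sakrison}. For a known source, Theis and Wagner \cite{theis} handled arbitrary per-letter constraints by means of the strong functional representation lemma (SFRL) of Li and El Gamal \cite{sfrl}, which has precursors in \cite{harsha,braverman}. The SFRL states that if $I=I(X;Y)<\infty$, then $Y=g(X,Z)$ for some $Z$ independent of $X$ with $H(Y|Z)\le I+\log(I+1)+4$. Serra, Stavrou, and Kountouris \cite{serra} brought the two lines of work together. Their main result, the robust SFRL (R-SFRL), provides one pair $(Z,g)$ for all sources in $\cS$, assuming that each has finite mutual information. With $\bar I$ the supremum of these mutual informations, it gives
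\begin{align}
H(Y|Z)\le \bar I+\log\big(|\cS|(\bar I+1)\big)+4 \label{eq:old1}
\end{align}
for a finite class \cite[Theorem 1]{serra}, and
\begin{align}
H(Y|Z)\le \bar I+\Gamma+\log(\bar I+\Gamma+1)+4 \label{eq:old2}
\end{align}
for a Kullback--Leibler (KL) sphere of radius $\Gamma$ \cite[Theorem 2]{serra}.

In \cite{sfrl,serra}, the output is selected among the points of a Poisson process, and the work lies in bounding the entropy of the selection. The proofs in \cite{serra} take this step from \cite{sfrl}, where the logarithmic moment of the selected index is estimated; see \cite{pml,pointwise} for sharper forms of that estimate. More recent arguments code the index conditionally on $Z$ and pass through an intermediate quantity, the functional information or a variant of it \cite{ringtoss,optimal,fhal}. The closest to ours is that of Flamich, Hill, Alajaji, and Linder \cite[Theorem 5 and Proposition 3]{fhal}, who obtain $I+\log(I+1)+1+\log e$ for any dominating proposal distribution. Their theorem is stated for one source, but its selection rule depends only on the channel and the proposal. It therefore already implies \eqref{eq:old1} and \eqref{eq:old2}, without the terms in $|\cS|$ and $\Gamma$.

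In this paper, we give a proof that needs neither an estimate of the index nor an intermediate information measure. As in \cite{fhal}, we attach weights to the Poisson points and control their total by its mean. Our weights, however, are powers of the ratio between the \emph{first} arrival time and the arrival time of the point. With this choice, both quantities that enter the entropy bound can be computed exactly, in one line each. We obtain the bound $I+\log(I+1)+1$, simultaneously for all sources that are absolutely continuous with respect to a source of finite mutual information (Theorem \ref{thm:main}). Both forms of the R-SFRL follow (Corollary \ref{cor:robust}), as do one-shot and asymptotic achievability results for finite classes and KL-spheres (Theorem \ref{thm:coding}). Lastly, we show that the converse part of \cite[Theorem 5]{serra} does not hold as stated (Example \ref{ex:converse}). The computational results of \cite{serra} do not rely on the R-SFRL and are not discussed here.

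\subsection{Notation}
Logarithms are in base $2$, $\lambda$ is Lebesgue measure on $(0,\infty)$, and $t/0=\infty$ for $t>0$. We write $\mathcal{M}_1(\cX)$ for the probability measures on $\cX$. A source $\mu\in\mathcal{M}_1(\cX)$ and a channel $Q$ from $\cX$ to $\cY$ have joint law $\mu\otimes Q$ and mutual information $I(\mu,Q)$, while $\mu\times\nu$ is a product measure. We set $\bar I(\cS,Q)=\sup_{\mu\in\cS}I(\mu,Q)$. Following \cite{serra}, the KL-sphere with center $\mu_0$ and radius $\Gamma\in[0,\infty)$ is $\{\mu: D_{KL}(\mu\|\mu_0)\le\Gamma\}$. Densities are taken to be finite everywhere.

\section{Preliminaries}
This section fixes the coding problem and lists what we use about Poisson processes. As in \cite{serra}, the alphabets $\cX$ and $\cY$ are Polish, and rates are measured by conditional entropy.

\begin{definition}\label{def:ach}\textit{(Achievable rates \cite{serra})}
Fix a class $\cS$ and constraints $h_j(P_{X,Y})\le\theta_j$, $1\le j\le m$. An $N$-block code forms an integer message $M=f_N(X^N,Z)$ and a reconstruction $Y^N=g_N(M,Z)$, where $Z$ has a fixed law and is independent of $X^N$. The code attains rate $R$ if, for every $\mu\in\cS$ and $X^N\sim\mu^N$, we have $H(M|Z)\le NR$ and each $P_{X_n,Y_n}$ meets the constraints. A rate is \textit{one-shot achievable} if it is attained for $N=1$, and \textit{asymptotically achievable} if it is attained for all large $N$.
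\end{definition}

For $\nu\in\mathcal{M}_1(\cY)$, a Poisson process with intensity $\nu\times\lambda$ is a random sequence $Z=\{(\tilde Y_i,T_i)\}_{i\ge1}$ in $\cY\times(0,\infty)$ whose counts in disjoint sets are independent Poisson variables, with means given by $\nu\times\lambda$. Besides its existence, we use the following textbook facts \cite{last}. A Poisson process of rate $\beta>0$ on $(0,\infty)$ has a unique first point $\sigma\sim\mathrm{Exp}(\beta)$. Given $\sigma$, the other points form a process of the same rate on $(\sigma,\infty)$, so the sum of a function $u\ge0$ over them has conditional mean $\beta\int_\sigma^\infty u(v)\,dv$.

The sampling mechanism is the known Poisson race \cite{maddison,sfrl}.

\begin{lemma}\label{lem:race}(Poisson race)
Let $\varphi$ be a probability density with respect to $\nu$. The finite values among $T_i/\varphi(\tilde Y_i)$ form a Poisson process of rate $1$, and the symbol $\tilde Y_i$ attached to the smallest of them has density $\varphi$.
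\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:race}.
\end{IEEEproof}

\section{Robust Strong Functional Representation Lemmas}
We first state a result that does not depend on the shape of the class. As usual, a representation is a construction of $(X,Y)$ with the prescribed joint law.

\begin{theorem}\label{thm:main}(SFRL for dominated sources)
Let $Q$ be a channel and $\mu_0$ a source with $I(\mu_0,Q)<\infty$. There exist a random variable $Z$ and a measurable function $g$ with the following property. For every $\mu\ll\mu_0$ with $I=I(\mu,Q)<\infty$, if $X\sim\mu$ is independent of $Z$ and $Y=g(X,Z)$, then $(X,Y)\sim\mu\otimes Q$ and
\begin{align}
H(Y|Z)\le I+\log(I+1)+1. \label{eq:main}
\end{align}
Moreover, $Y$ is a fixed function of $Z$ and an integer $K=k(X,Z)$, with $k$ not depending on $\mu$, and $H(K|Z)$ obeys the same bound.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:main}.
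\end{IEEEproof}

The two classes of \cite{serra} differ only in the choice of $\mu_0$.

\begin{corollary}\label{cor:robust}(Robust and KL-robust SFRL)
Let $\cS$ be a finite set or a KL-sphere, and let $I(\mu,Q)<\infty$ for all $\mu\in\cS$. Then one pair $(Z,g)$ represents $\mu\otimes Q$ for every $\mu\in\cS$, with $Z$ independent of $X$ and
\begin{align*}
H(Y|Z)\le \bar I(\cS,Q)+\log\big(\bar I(\cS,Q)+1\big)+1.
\end{align*}
In particular, \eqref{eq:old1} and \eqref{eq:old2} hold.
\end{corollary}
\begin{IEEEproof}
See Appendix \ref{app:robust}.
\end{IEEEproof}

The following remarks place the proof and the bound among earlier ones.

\begin{remark}(Comparison of proofs)
The Poisson proofs of the SFRL share Lemma \ref{lem:race} and differ in what comes after it.
\begin{itemize}
\item The proofs in \cite{sfrl,pml,pointwise} condition on the selected point and estimate how many points precede it. They then control the negative part of the information density and apply a maximum entropy bound on the integers.
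\item The proof in \cite{optimal} uses the Mecke equation to reach a differential entropy, and then solves a maximum entropy problem for bounded densities.
\item The proof in \cite{fhal} computes the density of the selected point, compares its differential entropy with the functional information, and compares the latter with $I$.
\end{itemize}
Here, these steps are replaced by the identities \eqref{eq:info} and \eqref{eq:mass} and the inequality \eqref{eq:jensen}. We never condition on the selected point, and we do not need the joint law of its symbol and its time.
\end{remark}

\begin{remark}(Comparison of bounds)
For a single source, \eqref{eq:main} improves the constant $1+\log e$ of \cite{fhal} and the bound $I+\log(I+2)+1$ of \cite{optimal}. It is not optimal for large $I$, where the bound $I+\log(I+4)+0.24$, also from \cite{optimal}, is smaller.
\end{remark}

\section{Robust Lossy Source Coding Theorems}
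We now turn to the coding problem of Definition \ref{def:ach}.

\begin{definition}\textit{(Robust information rate function \cite{serra})}
Let $\mathcal{L}(\theta)$ consist of the channels $Q$ with $h_j(\mu\otimes Q)\le\theta_j$ for all $j$ and all $\mu\in\cS$. Then
\begin{align*}
\bar R(\theta)=\inf_{Q\in\mathcal{L}(\theta)}\bar I(\cS,Q).
\end{align*}
\end{definition}

\begin{theorem}\label{thm:coding}
Let $\cS$ be a finite set or a KL-sphere, and suppose that $\bar R(\theta)<\infty$. Every
\begin{align*}
R>\bar R(\theta)+\log\big(\bar R(\theta)+1\big)+1
\end{align*}
is one-shot achievable, and every $R>\bar R(\theta)$ is asymptotically achievable.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:coding}.
\end{IEEEproof}

For finite classes, this contains \cite[Theorem 3]{serra} and, for rates strictly above $\bar R(\theta)$, the direct part of \cite[Theorem 5]{serra}. The latter theorem also asserts that no rate below $\bar R(\theta)$ is asymptotically achievable. However, a block code can learn the source from $X^N$, so the per-letter channel it induces may depend on $\mu$. The next example shows that this can lower the rate.

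\begin{example}\label{ex:converse}
Let $\cX=\cY=\{0,1\}$ and $\cS=\{\mathrm{Bern}(1/4),\mathrm{Bern}(3/4)\}$, with the constraint $\Prob(X\ne Y)\le1/4$. Adding the constraints for the two sources gives $Q(1|0)+Q(0|1)\le1/2$ on $\mathcal{L}(\theta)$, whereas zero mutual information requires this sum to be $1$. By compactness and continuity, $\bar R(\theta)>0$.

Now let $M$ be the majority bit of $X^N$, with ties resolved as $0$, and put $Y_n=M$ for all $n$. If $L$ is the number of ones in $X^N$, then by symmetry, under either source,
\begin{align*}
\Prob(X_n\ne Y_n)=\frac{\E[\min(L,N-L)]}{N}\le\frac14 .
\end{align*}
Since $H(M)\le1$, every $R>0$ is asymptotically achievable.
\end{example}

\appendices

\section{Proof of Lemma \ref{lem:race}}\label{app:race}
Let $B\subseteq\cY$ be measurable and put $\beta=\int_B\varphi\,d\nu$. For measurable $A\subseteq(0,\infty)$, the set $\{(y,t): y\in B,\ t/\varphi(y)\in A\}$ has measure $\beta\lambda(A)$. Hence the rescaled times with symbols in $B$, and those with symbols outside $B$, form independent Poisson processes of rates $\beta$ and $1-\beta$. Taking $B=\cY$ proves the first claim. For general $B$, the two first arrivals are independent exponential variables with these rates (infinite if the rate is $0$). The one from $B$ is therefore earlier with probability $\beta$, which proves the second claim.

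\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\textit{Construction.} Let $\nu$ be the output law under $\mu_0$. Since $I(\mu_0,Q)<\infty$, the law $\mu_0\otimes Q$ has a density $r(x,y)$ with respect to $\mu_0\times\nu$. For $\mu_0$-almost every $x$, $r(x,\cdot)$ is a probability density with respect to $\nu$; for the other $x$, reset it to $1$. Let $Z=\{(\tilde Y_i,T_i)\}_{i\ge1}$ be a Poisson process with intensity $\nu\times\lambda$, and define the measurable maps
\begin{align*}
k(x,Z)=\argmin_i\frac{T_i}{r(x,\tilde Y_i)},\qquad g(x,Z)=\tilde Y_{k(x,Z)},
\end{align*}
with $k=1$ if there is no unique minimizer.

Now fix $\mu\ll\mu_0$ with $I=I(\mu,Q)<\infty$. Multiplying by $d\mu/d\mu_0$ shows that $r$ is also the density of $\mu\otimes Q$ with respect to $\mu\times\nu$. Let $X\sim\mu$ be independent of $Z$, and put
\begin{align*}
K=k(X,Z),\qquad Y=\tilde Y_K,\qquad \tau=T_K/r(X,Y).
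\end{align*}
Lemma \ref{lem:race}, applied for each $x$ with $\varphi=r(x,\cdot)$, gives $(X,Y)\sim\mu\otimes Q$ and $\tau\sim\mathrm{Exp}(1)$.

\textit{Entropy bound.} Let $p$ be the density of $Y$ with respect to $\nu$, and put
\begin{align*}
V_i=T_i/p(\tilde Y_i),\qquad \sigma=\min_i V_i .
\end{align*}
By Lemma \ref{lem:race} with $\varphi=p$, the finite $V_i$ form a Poisson process of rate $1$. Thus $\log\sigma$ and $\log\tau$ have the same law and are integrable. Since $V_K=\tau\, r(X,Y)/p(Y)$,
\begin{align}
\E\log\frac{V_K}{\sigma}=\E\log\frac{r(X,Y)}{p(Y)}+\E\log\frac{\tau}{\sigma}=I. \label{eq:info}
\end{align}
For $a>0$, consider the weights $w_i=(\sigma/V_i)^{1+a}$, which are functions of $Z$ alone. The first point has weight $1$, and the others form a process of rate $1$ on $(\sigma,\infty)$. Hence
\begin{align}
\E\sum_i w_i=1+\E\int_\sigma^\infty\Big(\frac{\sigma}{v}\Big)^{1+a}dv=1+\frac1a, \label{eq:mass}
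\end{align}
because the integral equals $\sigma/a$. Let $\pi_i=\Prob(K=i|Z)$, so that $H(K|Z)=\E\log(1/\pi_K)$ and $\E[w_K/\pi_K|Z]=\sum_{i:\pi_i>0}w_i$. By \eqref{eq:info} and Jensen's inequality,
\begin{align}
H(K|Z)-(1+a)I=\E\log\frac{w_K}{\pi_K}\le\log\E\sum_i w_i. \label{eq:jensen}
\end{align}
As $Y$ is a function of $(K,Z)$, \eqref{eq:mass} and \eqref{eq:jensen} give
\begin{align*}
H(Y|Z)\le H(K|Z)\le(1+a)I+\log(1+1/a).
\end{align*}
Taking $a=1/I$, or letting $a\to\infty$ if $I=0$, proves the theorem.

\begin{remark}(Origin of the ingredients)
The construction is that of \cite{sfrl}, and running two races on one process is the idea behind the Poisson matching lemma \cite{pml}. Step \eqref{eq:jensen} appears, with other weights, in \cite{fhal}, and the power law parallels the Zipf code of \cite{sfrl}. The cancellation in \eqref{eq:info} is the familiar fact that the maximum in the Gumbel-max trick has the same law for every target distribution \cite{maddison}. Once normalized, the $w_i$ are Poisson--Dirichlet weights \cite{pitman}, and the mean in \eqref{eq:mass} goes back to \cite{darling}. Our contribution is to use these weights in \eqref{eq:jensen}, where they leave nothing to estimate.
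\end{remark}

\begin{remark}(Role of $|\cS|$ and $\Gamma$)
Like the statements in \cite{serra}, Theorem \ref{thm:main} concerns conditional entropy, so the entropy coder may be matched to $\mu$. The same weights also give one coder for the whole class of Corollary \ref{cor:robust}. Suppose that $0<\bar I=\bar I(\cS,Q)<\infty$. By \eqref{eq:info}, \eqref{eq:mass}, and Jensen's inequality, the coding distribution $w_i/\sum_j w_j$ has cross-entropy at most $(1+a)I+\log(1+1/a)$.

For finite $\cS$, take $a=1/\bar I$ and average these distributions over $\mu\in\cS$, which costs at most $\log|\cS|$. For a KL-sphere with center $\mu_0$, replace $p$ by $1$ and take $a=1/(\bar I+\Gamma)$. The value of \eqref{eq:info} then becomes $I+D_{KL}(P_Y\|\nu)\le\bar I+\Gamma$, by data processing as in \cite{serra}. The resulting cross-entropies obey the bounds \eqref{eq:old1} and \eqref{eq:old2}, with $1$ in place of $4$.
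\end{remark}

\section{Proof of Corollary \ref{cor:robust}}\label{app:robust}
Since the right side of \eqref{eq:main} increases with $I$, it suffices to find $\mu_0$ with $I(\mu_0,Q)<\infty$ and $\mu\ll\mu_0$ for all $\mu\in\cS$. For a KL-sphere, the center has both properties. For $\cS=\{\mu_1,\ldots,\mu_{|\cS|}\}$, take the uniform mixture. Indeed, if $A$ is a uniform index and $X\sim\mu_A$ given $A$, then
\begin{align*}
I(\mu_0,Q)&\le I(A;Y)+I(X;Y|A)\\
&\le\log|\cS|+\bar I(\cS,Q)<\infty.
\end{align*}

\section{Proof of Theorem \ref{thm:coding}}\label{app:coding}
Given $J>\bar R(\theta)$, choose $Q\in\mathcal{L}(\theta)$ with $\bar I(\cS,Q)\le J$, and take $\mu_0$ from Appendix \ref{app:robust}. Apply Theorem \ref{thm:main} to the product channel $Q^N$ and the source $\mu_0^N$, and send $M=K$. For $\mu\in\cS$, we have $\mu^N\ll\mu_0^N$ and $I(\mu^N,Q^N)\le NJ$. Each pair $(X_n,Y_n)$ then has law $\mu\otimes Q$, so it meets the constraints, and
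\begin{align*}
\frac{H(M|Z)}{N}\le J+\frac{\log(NJ+1)+1}{N}.
\end{align*}
With $J$ close enough to $\bar R(\theta)$, the two claims follow by taking $N=1$ and $N$ large, respectively. One variable $Z$ serves all blocklengths if it consists of an independent Poisson process for each $N$.

\end{document}
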